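# A dichotomy for minimum profit conditions in uniform price day-ahead electricity auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

European day-ahead electricity auctions pay uniform prices and may accept a non-convex bid only if it makes no loss. We determine which variants of this rule can be cleared almost optimally in polynomial time when bids are small compared with demand. We work in the minimum profit model of Madani and Van Vyve, with an arbitrary lossless linear network in each of $T$ periods. Suppose that no non-convex bid exceeds a fraction $\varepsilon^2/\ln(2T)$ of the local price-taking demand.

If start-up costs are fully counted in the objective, the network is polymatroidal (as ATC networks are), and the non-convex bids are offers without ramping constraints, then two linear programs and a rounding step suffice. The solution meets all market rules exactly and attains a fraction $1-4\varepsilon$ of the unrestricted optimal welfare. The order of this loss is best possible unless P = NP.

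If any of these conditions fails, then for every $\varepsilon,\delta>0$ the clearing problem is NP-hard to approximate within a factor $T^{1-\delta}$, and even its exact solution can lose almost all welfare. This applies to minimum income condition orders and to every DC grid containing a cycle. We also characterize the markets in which the strengthened Benders cuts of Madani and Van Vyve are always globally valid.

## 1 Introduction

### 1.1 Minimum profit conditions in auctions with many small bids

A day-ahead auction sets one electricity price for each location and each period of the following day. Start-up costs and minimum output levels make the market non-convex, so a competitive equilibrium need not exist. European exchanges adopt a compromise. Convex bids and the network must be at equilibrium, and there are no side payments. A non-convex bid may be rejected although it is profitable, but it may not be accepted at a loss.

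Madani and Van Vyve [1] unified the products subject to this rule under the name of *MP bids*, for minimum profit or maximum payment. Their model counts start-up costs in the objective, whereas the Iberian orders with a minimum income condition (MIC orders) leave them out. They argued that the first choice is economically sounder, and found it much faster to solve on instances with two locations.

This leaves two questions. Is the advantage intrinsic, or does it depend on the formulation, the solver and the network? And how much welfare can the rule cost? Exact clearing contains the knapsack problem in either model, so NP-hardness alone does not separate them. A better test is the behaviour of large markets. Since Starr [2], non-convexities have been expected to become harmless when every bid is small. We show that for the European rule this expectation is correct in exactly one class of market designs.

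### 1.2 Contribution and structure of this article

The main result, Theorem 1, classifies designs by their network, their objective and their bidding products. Table 1 summarizes it.

| Start-up costs in the objective | Network | MP bids | Best polynomial-time ratio, unless P = NP |
|---|---|---|---|
| In full | Polymatroidal | Offers, no ramping | $1-\Theta(\varepsilon)$ |
| In part, or not at all (MIC) | Any | Any | Worse than $T^{-1+\delta}$ |
| In full | Any other | Any | Worse than $T^{-1+\delta}$ |
| In full | Any | Offers and demand bids | Worse than $T^{-1+\delta}$ |
| In full | Any | With ramping | Worse than $T^{-1+\delta}$ |

*Table 1: Comparison of market designs when bids are small.*

The objective chosen in [1] is thus necessary for tractability. It is sufficient for offers without ramping on ATC networks, but not on meshed DC grids.

Section 2 gives two toy examples and the model. Section 3 reviews earlier work, states the dichotomy, presents the algorithm and treats MIC orders. Section 4 treats general networks and demand bids, and Section 5 treats ramping constraints. Section 6 shows that the same boundary governs the welfare cost of the rule, with no complexity assumption, and derives the result on Benders cuts. The appendix proves that the algorithm's loss has the optimal order.

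## 2 Near-equilibrium and market designs

### 2.1 Position of the problem: two toy examples

**Example 1 (start-up costs).** There is one location, one period, and a demand of $D_0$ MW at price 1, where $D_0$ is an integer. The objective counts a fraction $\theta<1$ of start-up costs. There are $D_0$ offers of 1 MW of each of two types. Type A has marginal cost 0 and start-up cost 1. Type B has marginal cost $(1+\theta)/2$ and no start-up cost.

An accepted offer of type A needs a price of 1, at which it runs at full output. It adds $1-\theta$ to the objective, twice as much as a megawatt of type B. The auction therefore serves all demand from type A. The true welfare is zero, while type B would give $(1-\theta)D_0/2$.

**Example 2 (a meshed grid).** Three locations form a DC triangle with equal reactances. Line 1–2 has no capacity left, and the other lines are never congested. Locations 1 and 2 must then export equal amounts, and spatial equilibrium requires $\pi_1+\pi_2=2\pi_3$.

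Large hourly bids fix $\pi_3=50$. At each of locations 1 and 2 there is a large buyer at 30, a large seller at 70, and $N$ sell blocks of 10 MW at price 40. Location 1 also has 1 MW of free supply.

The two injections can never be equal. The location with the larger injection gets the price 30, at which its blocks lose money. It follows that every block must be rejected, although accepting them all would add $200N$ to welfare. With ATC lines of the same capacities, all blocks are accepted at price 50.

Neither failure disappears as the number of bids grows.

### 2.2 Unrestricted welfare optimization

There is a set $L$ of locations and there are $T$ periods. A *segment* is a pair $m=(l,t)$. All data are rational. Limit prices are normalized to $[0,1]$, so that 1 is the price cap. Quantities are positive for demand and negative for offers.

An *hourly bid* $i$ has a segment $m(i)$, a quantity $Q_i$ and a limit price $P^i$. It is executed in a fraction $x_i\in[0,1]$.

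An *MP bid* $c$ has a fixed cost $F_c\ge0$ and a set $H_c$ of steps. Its steps lie at one location and have quantities of one sign. Step $h$ has a segment $m(h)$, a quantity $Q_h$, a limit price $P^h$ and a minimum acceptance ratio $r_h\in[0,1]$. If $c$ is accepted, its steps are executed in fractions $r_h\le x_h\le1$, and its output is

$$y_{c,m}=-\sum_{h\in H_c:\,m(h)=m}Q_hx_h .$$

Ramping constraints, where present, require the change of output between consecutive periods to lie in $[-RD_c,RU_c]$. We write $X_c$ for the resulting polytope of fractions, assumed nonempty. A *block* is an MP bid whose ratios all equal 1.

A *network* is a pair of matrices $(E,A)$ with $\mathbf 1^\top E=0$. For capacities $w\ge0$, the feasible net imports form the set

$$Z(w)=\{En: An\le w\}\subset\mathbb R^L,$$

which contains 0 and is assumed bounded. This is the abstract linear network of [1], taken lossless and applied to each period separately. The capacities $w^t$ are part of the instance.

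For a selection $S$ of MP bids, let $W(S)$ be the maximum of

$$\sum_iP^iQ_ix_i+\sum_{c\in S}\Big(\sum_{h\in H_c}P^hQ_hx_h-F_c\Big)$$

subject to $x_i\in[0,1]$, $x_c\in X_c$, $z_{\cdot,t}\in Z(w^t)$ and the balance equations

$$\sum_{i:\,m(i)=m}Q_ix_i-\sum_{c\in S}y_{c,m}=z_m\qquad\text{for all }m. \tag{1}$$

The unrestricted optimum is $W^U=\max_SW(S)$. Its continuous relaxation has variables $u_c\in[0,1]$ and $x_c\in u_cX_c$, with fixed costs $F_cu_c$. We denote its value by $W^{CR}\ge W^U$.

### 2.3 Dual conditions and admissible selections

For a price vector $\pi$, define the surpluses and the congestion rent by

$$s_i(\pi)=\big[Q_i(P^i-\pi_{m(i)})\big]^+,\qquad 
s_c(\pi)=\max_{x_c\in X_c}\sum_{h\in H_c}Q_h(P^h-\pi_{m(h)})x_h-F_c,$$

$$\rho(\pi)=\sum_t\max_{z\in Z(w^t)}\pi_{\cdot,t}\cdot z .$$

Put $\Phi=\rho+\sum_is_i\ge0$ and $\Psi_S=\Phi+\sum_{c\in S}s_c$. Dualizing (1) gives

$$W(S)=\inf_\pi\Psi_S(\pi), \tag{2}$$

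where both sides are $-\infty$ if $S$ has no balanced dispatch.

We say that $\pi$ *clears* $S$ if it attains the infimum. Equivalently, some balanced dispatch attains all the maxima that define $\Psi_S(\pi)$. Such a dispatch provides the subgradients

$$y_c\in\partial s_c(\pi),\qquad -\sum_{c\in S}y_c\in\partial\Phi(\pi). \tag{3}$$

The selection $S$ is *admissible* if some clearing price satisfies $s_c(\pi)\ge0$ for every $c\in S$. These are the conditions of the model MarketClearing-MPC in [1]. As in that model, the range of clearing prices is taken wide enough to exclude no solution. The empty selection is admissible, and $W(S)\ge0$ for every admissible $S$.

**Definition 1.** A *design* specifies a network, a rational weight $\theta\in[0,1]$, and whether ramping constraints and demand-side MP bids are allowed. Its clearing problem is

$$\mathrm{OPT}=\max\Big\{W_\theta(S):=W(S)+(1-\theta)\sum_{c\in S}F_c\ :\ S\text{ admissible}\Big\}.$$

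The case $\theta=1$ is the model of [1]. The case $\theta=0$ includes the MIC orders whose declared variable cost equals their constant marginal cost.

**Definition 2.** Let $D_m$ be the price-taking demand in segment $m$, that is, the total quantity of its hourly buy bids at price 1. An instance is *$\varepsilon$-fine* if

$$\sum_{h\in H_c:\,m(h)=m}|Q_h|\le\frac{\varepsilon^2D_m}{\ln(2T)}\qquad\text{for all }c,m .$$

## 3 A dichotomy for MP conditions

### 3.1 Guarantees for non-convex auctions: literature review

Exact algorithms and heuristics for the European rule are developed in [1, 3, 4], and its welfare cost is measured numerically in [5]. Ahunbay, Bichler, Dobos and Knörr [6] remarked that no bounds on its efficiency loss were known. Csercsik [7] studies strategic bidding with MIC orders.

The guarantees available for large markets concern other notions of equilibrium. Starr [2] allows an imbalance, or a few agents who do not optimize. The markup mechanism of Milgrom and Watt [8] is the closest positive result. It rounds a convexified solution after setting aside a reserve, an idea that we also use. However, it allows excess supply and charges buyers and sellers different prices, both of which the European rule forbids. Hübner [9] bounds the duality gap of the unrestricted problem for random bids.

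Our algorithm combines the lattice argument of Topkis [10] with the pessimistic estimators of Raghavan [11]. Karaca, Sessa, Walton and Kamgarpour [12] use polymatroid constraints to make VCG auctions coalition-proof, and note that power flow constraints fall outside this class. Our converse for networks is in the spirit of the maximal domain theorem of Gul and Stacchetti [13], and of the classification of preferences by edge directions due to Baldwin and Klemperer [14]. Those two results concern the existence of exact equilibria. We have found no classification of the approximability of European clearing in the literature.

### 3.2 Statement of the dichotomy

**Definition 3.** A network is *polymatroidal* if, for every rational $w\ge0$, every edge of $Z(w)$ is parallel to a difference $e_l-e_{l'}$ of two unit vectors. A design is *monotone* if its network is polymatroidal and its MP bids are offers without ramping constraints. It is *regular* if it is monotone and $\theta=1$.

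**Lemma 1 (Usual networks).** *ATC networks, in which each line carries an independently chosen flow between two bounds, are polymatroidal. A DC network on a connected simple graph, with positive susceptances and a capacity on each line, is polymatroidal if and only if the graph is a tree.*

*Proof.* For an ATC network or a DC tree, $Z(w)$ is a sum of segments parallel to vectors $e_l-e_{l'}$. Every edge of such a sum is parallel to one of the segments.

Suppose the graph has a cycle. Choose a spanning tree and a tree line that lies on a cycle. Let $X$ be one of the two components of the tree without this line. At least two lines leave $X$, so these lines have at least three endpoints.

Give all tree lines capacity 1 in both directions, and give the other lines capacities that never bind. Then $Z(w)$ is an injective linear image of the cube of tree flows. An edge along which only the chosen flow varies has direction $\mathcal L\mathbf 1_X$, where $\mathcal L$ is the weighted Laplacian. This vector is nonzero at every endpoint of a line leaving $X$. ∎

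**Theorem 1 (Dichotomy).** *There is an absolute constant $c_0>0$ with the following property. Fix a design and a rational $\varepsilon\in(0,1/4)$, and consider its $\varepsilon$-fine instances.*

*(I) If the design is regular, a deterministic polynomial-time algorithm finds an admissible selection $S$, with supporting prices, such that*

$$W(S)\ge(1-4\varepsilon)\,W^{CR}\ge(1-4\varepsilon)\,\mathrm{OPT}.$$

*Unless P = NP, no polynomial-time algorithm guarantees $(1-c_0\varepsilon)\,\mathrm{OPT}$.*

*(II) If the design is not regular, then for every $\delta\in(0,1)$, unless P = NP, no polynomial-time algorithm guarantees $\Omega(T^{-1+\delta})\,\mathrm{OPT}$.*

Part (I) is proved in Section 3.3 and the appendix. Part (II) follows from Propositions 1, 2 and 3, which together cover all non-regular designs.

### 3.3 Clearing regular designs

We write $\vee$ and $\wedge$ for the componentwise maximum and minimum.

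**Lemma 2 (Excess demand raises all prices).** *Consider a monotone design and a number $\bar\pi\ge1$.*

*(i) Replacing $\pi$ by $\pi\wedge\bar\pi\mathbf 1$ increases none of the functions $s_i$, $s_c$ and $\rho$.*

*(ii) If $\pi^*\le\bar\pi\mathbf 1$ and $\Psi_S$ has a subgradient $\xi\le0$ at $\pi^*$, then some $\pi$ with $\pi^*\le\pi\le\bar\pi\mathbf 1$ clears $S$.*

*Proof.* We use the edge characterization of base polytopes and the greedy formula for their support functions [15]. These state that if all edges of a polytope $Z\subset\{z:\sum_lz_l=0\}$ are parallel to vectors $e_l-e_{l'}$, then $f(X)=\max_{z\in Z}\sum_{l\in X}z_l$ is submodular and

$$\max_{z\in Z}p\cdot z=\int_{\mathbb R}f(\{l:p_l>\tau\})\,d\tau. \tag{4}$$

In our case $f\ge0$, because $0\in Z$.

(i) Truncation removes the part $\tau\ge\bar\pi$ of the integral in (4), so $\rho$ does not increase. The surplus of an offer is nondecreasing in the prices. The surplus of an hourly buy bid is zero at all prices of at least 1.

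(ii) The level sets of $p\vee p'$ and $p\wedge p'$ are the unions and intersections of those of $p$ and $p'$. Hence $\rho$ is submodular by (4). Without ramping, every other term of $\Psi_S$ is a sum of functions of one price. For every $\pi$ we therefore have

$$\Psi_S(\pi\vee\pi^*)+\Psi_S(\pi\wedge\pi^*)\le\Psi_S(\pi)+\Psi_S(\pi^*).$$

Moreover,

$$\Psi_S(\pi\wedge\pi^*)\ge\Psi_S(\pi^*)+\xi\cdot(\pi\wedge\pi^*-\pi^*)\ge\Psi_S(\pi^*).$$

Thus $\Psi_S(\pi\vee\pi^*)\le\Psi_S(\pi)$. Together with (i), this shows that the infimum in (2) equals the minimum over the compact box $[\pi^*,\bar\pi\mathbf 1]$. ∎

Set $\eta=\varepsilon(1+\varepsilon)$ and $\alpha=(1-\varepsilon)/(1+\varepsilon)$. Note that $\eta<1/2$.

**Lemma 3 (Rounding).** *Let $y_c\ge0$ be feasible outputs of MP offers in an $\varepsilon$-fine instance. Let $u_c\in[0,1]$ and $y^*=\sum_cu_cy_c$. One can find in polynomial time a set $S$ with $\{c:u_c=1\}\subseteq S\subseteq\{c:u_c>0\}$ whose output $Y=\sum_{c\in S}y_c$ satisfies*

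$$\alpha(y^*-\eta D)\le Y\le y^*+\eta D. \tag{5}$$

*Proof.* Treat each location separately, and let $c$ range over its bids with $0<u_c<1$. For each of its $T$ segments $m$, put $q_m=\max_cy_{c,m}$ and $a_{cm}=y_{c,m}/q_m\in[0,1]$, with $a_{cm}=0$ if $q_m=0$. Put $p_c=u_c/(1+\varepsilon)$ and

$$\Gamma(\chi)=\sum_m\ \sum_{s\in\{\varepsilon,-\varepsilon\}}\ \prod_c\frac{1+sa_{cm}\chi_c}{1+sa_{cm}p_c}.$$

This function is affine in each $\chi_c$, and $\Gamma(p)=2T$. We can therefore set the coordinates to 0 or 1, one at a time, without increasing $\Gamma$. At the resulting point $\chi$, each of the positive products is at most $2T$.

Fix $m$, and let $V=\sum_cy_{c,m}\chi_c$ and $\mu=\sum_cy_{c,m}p_c$. For $a\in[0,1]$ we have $(1+s)^a\le1+sa\le e^{sa}$. We also have $\ln(1+s)\ge s/(1+s)$. Taking logarithms and multiplying by $q_m$ gives

$$\frac{s}{1+s}V\le V\ln(1+s)\le s\mu+q_m\ln(2T)\le s\mu+\varepsilon^2D_m .$$

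The two values of $s$ yield

$$(1-\varepsilon)(\mu-\varepsilon D_m)\le V\le(1+\varepsilon)(\mu+\varepsilon D_m).$$

Since $(1+\varepsilon)\mu=\sum_cu_cy_{c,m}$, this is (5) for the fractional bids. Adding the bids with $u_c=1$ preserves both inequalities. ∎

*Proof of the guarantee in Theorem 1(I).*

**Step 1: withhold some demand.** Multiply the quantities of all hourly buy bids at price 1 by $1-\eta$. Let $\Phi'$ be the function $\Phi$ of this reduced instance, so that

$$\Phi(\pi)=\Phi'(\pi)+\eta\sum_mD_m(1-\pi_m)^+. \tag{6}$$

By duality, its continuous relaxation has value $W'=\min_\pi\big(\Phi'+\sum_cs_c^+\big)$. All terms in this sum are nonnegative, and each is at least $1-\eta$ times its original value. Hence

$$W'\ge(1-\eta)W^{CR}.$$

Solve this relaxation. By Lemma 2(i), we may take optimal prices $\pi^*\le\mathbf 1$. Let $u$ be the optimal acceptance vector. For $u_c>0$, let $y_c$ be the output of $x_c/u_c$, and put $y^*=\sum_cu_cy_c$. Complementary slackness gives:

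- $-y^*\in\partial\Phi'(\pi^*)$;
- $s_c(\pi^*)\ge0$ and $y_c\in\partial s_c(\pi^*)$ whenever $u_c>0$;
- $s_c(\pi^*)\le0$ whenever $u_c<1$.

**Step 2: round.** Take $S$ from Lemma 3. Then $s_c(\pi^*)\ge0$ for all $c\in S$, and $\sum_{c\in S}s_c(\pi^*)=\sum_cs_c(\pi^*)^+$.

**Step 3: restore the demand.** By (6), the vector $Y-y^*-\eta D$ is a subgradient of $\Psi_S$ at $\pi^*$. It is nonpositive by (5). Lemma 2(ii) gives clearing prices $\pi\in[\pi^*,\mathbf 1]$, which we find by minimizing $\Psi_S$ over this box. This is a linear program. Since prices have not fallen, $s_c(\pi)\ge s_c(\pi^*)\ge0$ on $S$. Thus $S$ is admissible.

It remains to bound the welfare. Put $\Delta=\pi-\pi^*\ge0$. Using $\Phi\ge\Phi'\ge\alpha\Phi'$, the subgradient inequalities and (5), we obtain

$$\begin{aligned}
W(S)=\Psi_S(\pi)&\ge\alpha\big(\Phi'(\pi^*)-y^*\cdot\Delta\big)+\sum_cs_c(\pi^*)^++Y\cdot\Delta\\
&\ge\alpha\,(W'-\eta D\cdot\Delta).
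\end{aligned}$$

The surplus of the reduced price-taking demand is part of $W'$, so

$$(1-\eta)D\cdot\Delta\le(1-\eta)D\cdot(\mathbf 1-\pi^*)\le W'.$$

Therefore

$$W(S)\ge\alpha\,\frac{1-2\eta}{1-\eta}\,W'\ge\alpha(1-2\eta)W^{CR}.$$

Finally, $\alpha(1-2\eta)=\alpha-2\varepsilon(1-\varepsilon)\ge1-4\varepsilon$. ∎

The guarantee depends on neither the number of bids nor the number of locations. The algorithm remains polynomial when the network and $\varepsilon$ are part of the input.

### 3.4 Comparison to minimum income conditions

Two conventions apply to all the reductions. First, $Z(0)$ is a bounded cone, so $Z(0)=\{0\}$. An instance with one location can therefore be placed in any network by choosing zero capacities. Second, we put

$$D_0=\lceil3T/\varepsilon^2\rceil.$$

Since $\ln(2T)\le T$, MP quantities of at most 3 satisfy Definition 2 in any segment with $D_m\ge D_0$.

**Proposition 1.** *Theorem 1(II) holds for every design with $\theta<1$.*

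*Proof.* For every $\delta>0$, it is NP-hard to approximate the maximum independent set of a graph with $T$ vertices within a factor $T^{1-\delta}$ [16]. Given such a graph, identify its vertices with the periods of one location. Put $N=D_0T$ and $\kappa=T^{-2}$.

For each vertex $t$, create $N$ identical offers with marginal cost 0 and minimum acceptance ratios 0. Each offers quantity 1 in period $t$ and quantity $\kappa$ in each period adjacent to $t$ in the graph. Its start-up cost is $1/2+\kappa\deg(t)$. In each period, create a buy bid of quantity $D_0$ at price 1, and a buy bid at price $1/2$ that exceeds the total supply. This instance is $\varepsilon$-fine.

Every clearing price is at least $1/2$, so accepted offers run at full output. A period with positive supply has price at most 1. A period with supply above $D_0$ has price $1/2$.

Let $I$ be an independent set, and accept all offers of its vertices. The supply is $N$ in the periods of $I$, and at most $\kappa NT=D_0$ elsewhere. Prices of $1/2$ on $I$ and 1 elsewhere clear this selection, and every accepted offer breaks even. The selection is admissible, so its welfare is nonnegative and

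$$\mathrm{OPT}\ge(1-\theta)N|I|/2 .$$

Conversely, let $S$ be admissible, and let $I_S$ consist of the vertices with more than $D_0$ accepted offers. Their periods have price $1/2$. If $t\in I_S$ had a neighbour in $I_S$, each offer of $t$ would earn at most $1/2+\kappa(\deg(t)-1/2)$, which is below its start-up cost. So $I_S$ is independent. Each offer supplies at most 2 units in total, each worth at most 1. Hence

$$W_\theta(S)\le2|S|\le2(N|I_S|+D_0T)=2N(|I_S|+1).$$

If $W_\theta(S)\ge\nu\,\mathrm{OPT}$, it follows that $|I_S|+1\ge\nu(1-\theta)|I|/4$ for every independent set $I$. A guarantee $\nu=\Omega(T^{-1+\delta})$ would thus imply P = NP. ∎

For $\theta=0$, these offers are ordinary MIC orders with variable cost zero. The same bids, with the same admissible selections, are covered by Theorem 1(I) once their start-up costs enter the objective.

## 4 Meshed networks and maximum payment conditions

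In this section and the next, $\theta=1$. We reduce from the following problem.

> **0/1 Equations.** Given a nonnegative integer matrix $B$ with $k$ rows and a nonnegative integer vector $b\ne0$, decide whether $B\chi=b$ has a 0/1 solution.

It is NP-hard for $k=1$ (subset sum), and also for 0/1 data (exact cover) [17]. Let $1/\zeta$ be the sum of all entries of $B$ and $b$.

We use two devices made of hourly bids.

- To *confine* the price of a segment to $[p,p']\subset(0,1)$, add a buy bid at $p$ and a sell bid at $p'$. Make each larger than all remaining quantities in the segment and its largest absolute net import combined. Every clearing price then lies in $[p,p']$, and these two bids have zero surplus. They can absorb an excess exactly when the price is $p$, and cover a shortage exactly when it is $p'$.
- To give a confined segment a *fixed net demand* $d$ with $|d|\le D_0$, add a buy bid of quantity $D_0$ at price 1 and a sell bid of quantity $D_0-d$ at price 0. Both are fully executed. Their total surplus is at most $2D_0$, and they ensure $D_m\ge D_0$.

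The next lemma shows that every non-polymatroidal network can reproduce the opposition between two groups of bids seen in Example 2.

**Lemma 4 (Opposed bids).** *Suppose that the network is not polymatroidal, or that demand-side MP bids are allowed. There is a constant $\beta>0$, depending only on the design, with the following property.*

*Take offsets $o_t\in[0,1]$ and a list of items $c$, each with a side $\sigma_c\in\{1,-1\}$, a load $\ell_c\in[0,1]^T$ and a margin $\mu_c\in[0,1]$. One can build in polynomial time an $\varepsilon$-fine instance with one block per item, such that the following holds for every selection $S$. With*

$$g_t=o_t+\sum_{c\in S}\sigma_c\ell_{ct},$$

*the clearing prices of the segments containing bids correspond to the vectors $p\in[-1,1]^T$ satisfying $p_tg_t=-|g_t|$ for all $t$. At these prices,*

$$s_c=\beta\sum_t\ell_{ct}(\mu_c+\sigma_cp_t),\qquad 0\le\Phi\le T(4D_0+|L|). \tag{7}$$

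*Proof.* All blocks have zero fixed cost.

**Demand bids.** Use one location and $\beta=1/4$. Confine each price to $[1/4,3/4]$, write it as $1/2+\beta p_t$, and add a fixed net demand $-o_t$. An item of side $1$ sells $\ell_c$ at limit price $1/2-\beta\mu_c$. An item of side $-1$ buys $\ell_c$ at limit price $1/2+\beta\mu_c$. The excess left to the confining bids is $g_t$, and the claims follow.

**Non-polymatroidal networks.** Choose a rational $w$ and an edge $z^0+[-1,1]a$ of $Z(w)$ that is parallel to no vector $e_l-e_{l'}$. The entries of $a$ sum to zero, so at least three are nonzero. After changing the sign of $a$ and renaming locations, we have $a_1,a_2<0$. After rescaling $w$, all entries of $a$ and $z^0$ have absolute value at most 1.

Choose a rational $\pi^0$ whose maximizers over $Z(w)$ form exactly this edge. Scaling it and adding a constant, we may assume $\pi^0\in(0,1)^L$. Consider the price vectors given by

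$$\pi_l=\pi_l^0+\beta p^{(l)}/|a_l|\quad(l=1,2),\qquad \pi_l=\pi^0_l\quad(l\ne1,2), \tag{8}$$

where $p^{(1)},p^{(2)}\in[-1,1]$. Choose a rational $\beta>0$ so small that all these vectors lie in $(0,1)^L$ and have all their maximizers on the edge.

Next we lengthen the edge. Write $z^0=En^0$ with $n^0$ rational and $An^0\le w$. Let $R$ be the number of items plus 2, and use in every period the capacities

$$w'=w+(R-1)(w-An^0)\ge w.$$

Then $Z(w')=z^0+R\,(Z(w)-z^0)$. At prices (8), every rent-maximizing net import has the form $z^0+\tau a$ with $|\tau|\le R$.

Confine the prices to the ranges in (8). In period $t$, give location 1 the fixed net demand $z_1^0-|a_1|o_t$, and location 2 the fixed net demand $z_2^0$. Items of side $1$ become sell blocks at location 1, and items of side $-1$ become sell blocks at location 2. A block at location $l$ offers $|a_l|\ell_c$ at limit price $\pi^0_l-\beta\mu_c/|a_l|$. The instance is $\varepsilon$-fine.

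Fix $S$ and a period $t$. Let $Y_1$ be $o_t$ plus the accepted load of side $1$, and let $Y_2$ be the accepted load of side $-1$. Both lie in $[0,R)$, and $g_t=Y_1-Y_2$. The excess left to the confining bids at location $l\in\{1,2\}$ is

$$|a_l|(Y_l-\tau).$$

Since $\pi^0\cdot a=0$, we have $\pi\cdot a=-\beta(p^{(1)}+p^{(2)})$. If $p^{(1)}+p^{(2)}>0$, rent maximization forces $\tau=-R$. Both locations then have an excess, so $p^{(1)}=p^{(2)}=-1$, a contradiction. A negative sum forces $\tau=R$ and $p^{(1)}=p^{(2)}=1$, again a contradiction. We may thus write $p_t=p^{(1)}=-p^{(2)}$.

If $g_t>0$, there is an excess at location 1 or a shortage at location 2, and either gives $p_t=-1$. Likewise, $g_t<0$ gives $p_t=1$. Conversely, every $p_t\in[-1,1]$ with $p_tg_t=-|g_t|$ clears the period, with $\tau=Y_2$.

The formula for $s_c$ follows from (8). In each period, the rent is $\pi\cdot z^0\le|L|$ and the hourly bids have surplus at most $4D_0$. This proves (7). ∎

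**Proposition 2.** *Theorem 1(II) holds if $\theta=1$ and either the network is not polymatroidal or demand-side MP bids are allowed. In these cases, unless P = NP, no positive constant ratio can be guaranteed even for $T=2$.*

*Proof.* Apply Lemma 4 with $T=k+1$, with $o_T=\zeta/2$ and all other offsets zero, and with the following items.

| Items | Side | Load in period $t\le k$ | Load in period $T$ | Margin |
|---|---|---|---|---|
| One bid per column $j$ | $1$ | $\zeta B_{tj}$ | $0$ | $0$ |
| One key bid | $-1$ | $\zeta b_t$ | $\zeta/2$ | $0$ |
| $N$ value bids on each side | $\pm1$ | $0$ | $1$ | $1/2$ |

Suppose that $B\chi=b$. Accept the columns of $\chi$, the key bid and all value bids. Then $g=0$, and $p=0$ shows that the selection is admissible. By (2) and (7), its welfare is at least $\beta N$.

Now let $S$ be admissible, and suppose that its set of columns $\chi$ satisfies $B\chi\ne b$. If $S$ contained the key bid, the surpluses of the key bid and the columns would sum to

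$$\beta\Big(\sum_{t\le k}p_tg_t-\tfrac\zeta2p_T\Big)\le\beta\zeta\Big(\tfrac12-\|B\chi-b\|_1\Big)<0 .$$

So the key bid is rejected. Let $N_+$ and $N_-$ count the accepted value bids on the two sides. Then $g_T=\zeta/2+N_+-N_-$.

If $N_+<N_-$, then $p_T=1$ and the accepted value bids of side $-1$ lose money. Hence $N_+\ge N_-$, which gives $p_T=-1$. This forces $N_+=0$, and therefore $N_-=0$. The columns have total surplus $-\beta\zeta\|B\chi\|_1\le0$. We conclude that

$$S\text{ contains no value bid},\qquad W(S)\le T(4D_0+|L|). \tag{9}$$

The optimal values for solvable and unsolvable systems thus differ by a factor of at least $\beta N/\big(T(4D_0+|L|)\big)$. A polynomial choice of $N$ makes this exceed any prescribed polynomial in $T$. Taking $k=1$ gives the last claim. ∎

Since $w'\ge w$, the construction for a DC grid with a cycle uses strictly positive capacities on all lines, by the proof of Lemma 1.

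## 5 Ramping constraints

An operator could avoid a troublesome ramp-constrained plant by rejecting it. We therefore construct instances in which the plants that couple the periods also generate almost all the welfare.

**Proposition 3.** *Theorem 1(II) holds if $\theta=1$ and ramping constraints are allowed.*

*Proof.* Append a zero row to $(B,b)$, so that $k\ge2$ and row $k$ is zero. Choose $K\ge2k$, and put

$$T=2K,\qquad \beta=\frac1{32K},\qquad N=\frac{2D_0T+2}{\beta}.$$

There is one location.

**Hourly bids.** Confine the price of each odd period to $\{1/2\}$. Confine the price of period $2j$ to $[1/2-2\beta,1/2]$, and write it as $1/2-\beta\lambda_j$ with $\lambda_j\in[0,2]$. Give every period the fixed net demand 0. In period $2j$, add a buy bid at price $1/2$ of quantity

$$d_j=2N+\zeta b_j\quad(j\le k),\qquad d_j=2N+\frac{\zeta j}{K+1}\quad(k<j\le K).$$

Thus $2N\le d_j\le2N+1$. If the MP bids supply $Y_j$ in period $2j$, the hourly bids can balance this supply at equilibrium exactly when

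$$\lambda_j>0\Rightarrow Y_j\ge d_j,\qquad \lambda_j<2\Rightarrow Y_j\le d_j. \tag{10}$$

**Columns.** Column $i$ of $B$ becomes a sell block with zero costs and no binding ramp limit. It offers $\zeta B_{ji}$ in period $2j$, for $j\le k$. These blocks never lose money, and their total surplus is at most 1.

**Plants.** For each $j\le K$ there are $N$ plants of type $j$. Their minimum output $\bar y_t$ is 1 in odd periods, 2 in period $2j$, and 0 in the other even periods. Their output is $\bar y+v$ with $v\in[0,1]^T$. This is described by one step per period, of size $\bar y_t+1$ and ratio $\bar y_t/(\bar y_t+1)$. All MP quantities are at most 3, so the instance is $\varepsilon$-fine.

Put $\sigma_t=\bar y_{t+1}-\bar y_t\in\{1,-1\}$ for $1\le t<T$, and $\sigma_0=\sigma_T=0$. Both ramp limits equal 1, which amounts to $\sigma_t(v_{t+1}-v_t)\le0$ for $t<T$. The limit prices and the start-up cost are

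$$P^t=\frac12-\beta\,\mathbf 1_{\{t=1\}}-\frac{\sigma_{t-1}-\sigma_t}{8}\in[0,1],\qquad F=\frac{T-1}{8}+\beta\Big(1-\frac2k\Big).$$

Summation by parts shows that a feasible schedule earns

$$\beta\Big(\frac2k-2\lambda_j+v_1-\sum_{i\le K}\lambda_iv_{2i}\Big)-\frac18\sum_{t<T}|v_{t+1}-v_t| .$$

Replacing $v$ by the constant vector $v_1\mathbf 1$ is feasible and removes the last term. It changes the first term by at most $2K\beta=1/16$ times $\sum_t|v_{t+1}-v_t|$. Every optimal $v$ is therefore constant. With $\Lambda=\sum_i\lambda_i$, a plant of type $j$ chooses a level $v\in[0,1]$ to maximize

$$\beta\Big(\frac2k-2\lambda_j+(1-\Lambda)v\Big). \tag{11}$$

**Solvable systems.** If $B\chi=b$, accept the columns of $\chi$ and all plants. Take $\lambda_j=1/k$ for $j\le k$, $\lambda_j=0$ for $j>k$, and all levels zero. Then $\Lambda=1$, condition (10) holds, and no plant loses money. The plants of types $j>k$ give

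$$\mathrm{OPT}\ge2\beta N(K-k)/k. \tag{12}$$

**Selections that do not solve the system.** Let $S$ be admissible, with supporting prices $\lambda$ and with columns $\chi$ such that $B\chi\ne b$. Let $N_j$ count its plants of type $j$, and let $V\le\sum_jN_j$ be the sum of all their levels. Then

$$Y_j=2N_j+\zeta(B\chi)_j+V,$$

where $(B\chi)_j=0$ for $j>k$.

We claim that $\Lambda<1$. Suppose otherwise, and let $J=\{j:\lambda_j>0\}$. By (11), every type $j$ with $N_j>0$ has $\lambda_j\le1/k$.

If some $j\in J$ had $N_j=0$, then (10) would give $V\ge2N-1$. Every type $i$ with $N_i>0$ satisfies $2N_i+V\le2N+1$ by (10), so we would have $N_i\le1$. This gives $V\le K<2N-1$, a contradiction.

Thus $0<\lambda_j\le1/k$ for all $j\in J$. It follows that $|J|\ge k\ge2$, and (10) gives

$$V=d_j-2N_j-\zeta(B\chi)_j\qquad(j\in J).$$

Since $1/\zeta$ is an integer, this equation makes the fractional part of $V/\zeta$ equal to 0 if $j\le k$, and to $j/(K+1)$ if $j>k$. No index above $k$ can therefore lie in $J$ together with another index. So $J=\{1,\dots,k\}$.

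The equation for the zero row $k$ shows that $V$ is an even integer. Each $\zeta(b-B\chi)_j$ is then an even integer of absolute value at most 1, hence zero. This contradicts $B\chi\ne b$ and proves the claim.

As $\Lambda<1$, every accepted plant runs at level 1, and (10) gives

$$\sum_jN_j=V\le2N+1. \tag{13}$$

Each plant earns at most $2\beta$. The buy bids $d_j$ together earn $\beta\sum_j\lambda_jd_j\le\beta(2N+1)$. Adding the columns and the fixed net demands,

$$W(S)\le3\beta(2N+1)+1+2D_0T\le7\beta N. \tag{14}$$

By (12) and (14), the optimal values for solvable and unsolvable systems differ by a factor of at least $K/(7k)$. For any fixed integer $C\ge2$, take $K=(Ck)^{\lceil1/\delta\rceil}$. The instance has polynomial size, and the factor is at least $CT^{1-\delta}/14$. ∎

## 6 Welfare losses and strengthened Benders cuts

The same boundary applies when computing power is unlimited.

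**Theorem 2 (Welfare cost of the rule).** *Fix a design and a rational $\varepsilon\in(0,1/4)$. If the design is regular, every optimal selection $S$ of an $\varepsilon$-fine instance satisfies $W(S)\ge(1-4\varepsilon)W^U$. Otherwise, for every $\nu>0$ there is an $\varepsilon$-fine instance with $W^U>0$ in which every optimal selection satisfies $W(S)\le\nu W^U$.*

*Proof.* The first claim follows from Theorem 1(I). For $\theta<1$, use Example 1. In the remaining cases, apply the relevant reduction to the unsolvable system $2\chi=1$.

In Proposition 2, accepting only the value bids gives welfare at least $\beta N$, by (2) and (7). Compare this with (9) and let $N$ grow.

In Proposition 3, accept only the plants, run them at level zero, and let the buy bids at price $1/2$ absorb their output. The welfare of a balanced dispatch is the sum of its surpluses at any prices. Evaluating it at $\lambda=0$ gives $W^U\ge2\beta NK/k$. Compare this with (14) and let $K$ grow. ∎

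When a candidate selection $S$ is not admissible, the decomposition of [1] adds the strengthened cut

$$\sum_{c\in S}(1-u_c)\ge1. \tag{15}$$

Theorems 6 and 7 of [1] prove it globally valid if $S$ is optimal for the master program, and valid in a subtree if $S$ is optimal at the root of that subtree. For this reason, solver heuristics were switched off in the decomposition experiments of [1].

**Theorem 3 (Global validity of the cuts).** *A design is monotone if and only if, in each of its instances and for each inadmissible $S$, every admissible selection satisfies (15).*

*Proof.* The stated property says that subsets of admissible selections are admissible.

Let the design be monotone, let $S$ be admissible with prices $\pi^*$, and let $S'\subseteq S$. By (3), the vector $-\sum_{c\in S\setminus S'}y_c\le0$ is a subgradient of $\Psi_{S'}$ at $\pi^*$. Lemma 2(ii) gives prices $\pi\ge\pi^*$ that clear $S'$. No offer in $S'$ loses money at these prices.

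Now let the design be non-monotone. Admissibility does not depend on $\theta$, so we may use the construction of Proposition 2 or 3 with a solvable system. Take the admissible selection built from a solution, and remove its columns. The remaining selection has $B\chi=0\ne b$. It violates (9) or (13), respectively, and is therefore not admissible. ∎

In monotone designs, the cut may thus be generated from any rejected candidate, however it was found. This holds for MP bids and for the MIC orders of Definition 1.

## 7 Conclusions

Small bids make the European rule nearly efficient, and nearly solvable by linear programming, exactly for the regular designs. Leaving start-up costs out of the objective destroys both properties. So does a non-polymatroidal network, a non-convex demand side, or the presence of ramping constraints.

These are worst-case statements. The bound $1-4\varepsilon$ is informative only for bids below a fraction $1/(16\ln(2T))$ of price-taking demand, which is about 1.6% for $T=24$. The instances of Sections 4 and 5 rely on gaps in the hourly bid curves, and do not predict losses on daily data. The factors in Propositions 1 and 3 become large only as $T$ grows. Networks with losses, or with constraints linking periods, lie outside the classification.

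## Appendix: Omitted proof in main text

### Proof of the lower bound in Theorem 1(I)

We use two published results.

- Petrank [18]: there is a constant $\gamma>0$ such that, for three-dimensional matching on $3q$ elements, it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\gamma)q$ triples.
- The Khintchine inequality with Szarek's constant [19]: for $\omega$ uniform in $\{-1,1\}^g$ and $v\in\mathbb R^g$, one has $\mathbb E|\omega\cdot v|\ge\|v\|_2/\sqrt2$.

The idea of combining a gap problem with a family of sign vectors comes from Charikar, Newman and Nikolov [20].

*Proof.* Take a matching instance with $3q_0$ elements. We may assume that $q_0$ exceeds any constant depending on $\varepsilon$. Put

$$g=\lceil18/\varepsilon^2\rceil\le25/\varepsilon^2,\qquad k=\lceil\log_2q_0\rceil.$$

Form the disjoint union of $gk$ copies. It has $3q$ elements, where $q=gkq_0$, and the same relative gap. Partition its elements into $3q_0$ batches, each made of $k$ cells of $g$ elements.

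Use one location. Create a period for each batch and each pair $(\omega,\tau)\in\{-1,1\}^g\times\{-1,1\}^k$. In this period, element $i$ of cell $j$ of the batch has weight $2+\tau_j\omega_i$, and elements of other batches have weight 0. The only hourly bid buys the total weight of the batch at price 1.

Each triple becomes a sell block with limit price 0. In each period it offers the total weight of its three elements. Its start-up cost is its total quantity over all periods, minus 1.

There are $T=3q_02^{g+k}$ periods, which is polynomial in $q_0$. For large $q_0$ we have $\ln(2T)\le2k$. Each block offers at most 9 per period, and each demand is at least $gk$. The instance is therefore $\varepsilon$-fine.

A selection $S$ has a balanced dispatch exactly when its supply never exceeds the demand. In that case it is admissible, with all prices equal to 1, and $W(S)=|S|$. A perfect matching thus gives $\mathrm{OPT}\ge q$.

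Suppose now that every matching has at most $(1-\gamma)q$ triples. Let $S$ be admissible, and put $d=q-|S|$. Define a vector $v$ whose entry at each element is the number of triples of $S$ containing that element, minus 1. Its entries sum to $-3d$. Let $U$ be the number of uncovered elements.

Fix a batch. Let $v^j$ be the restriction of $v$ to its cell $j$, and let $U_j$ count the uncovered elements of that cell. Feasibility gives

$$\sum_{j,i}(2+\tau_j\omega_i)v^j_i\le0\qquad\text{for all }\omega,\tau.$$

Maximizing over $\tau$ and averaging over $\omega$, we obtain

$$-2\sum_{j,i}v_i^j\ \ge\ \sum_j\mathbb E|\omega\cdot v^j|\ \ge\ \sum_j\sqrt{U_j/2}\ \ge\ \frac{\sum_jU_j}{\sqrt{2g}} .$$

Summing over the batches gives $6d\ge U/\sqrt{2g}$. In particular, $d\ge0$.

The positive entries of $v$ sum to $U-3d\le U$. Deleting at most $U$ triples from $S$ therefore leaves a matching, so $d+U\ge\gamma q$. Hence

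$$d\ge\frac{\gamma q}{1+6\sqrt{2g}}\ge\frac{\gamma q}{10\sqrt g}\ge\frac{\gamma\varepsilon}{50}\,q .$$

Thus $\mathrm{OPT}\le(1-\gamma\varepsilon/50)q$ in this case, and the claim holds with $c_0=\gamma/100$. ∎
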